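# Finitely many multipliers and a limit constraint in infinite convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hantoute, Kruger and López closed the Haar duality gap of convex programs with countably many constraints by using Lagrangians that are infinite sums. We ask whether the values of these sums matter, or only the sets on which they converge. In $\mathbb R^n$ only the sets matter: without any qualification or semicontinuity assumption, each of their duals reduces to a dual with $n$ multipliers posed on a domain of convergence. In an arbitrary Banach space, finitely many multipliers suffice on bounded sets when the limit function $\limsup_k f_k$ is lower semicontinuous and is adjoined as a constraint. For a compact index set, the corresponding statement holds if and only if the space is reflexive or the index set is scattered. As applications, we obtain exact biconjugate relaxations without continuity of the supremum function, and multiplier rules without uniform lower semicontinuity.

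## 1 Introduction

Our subject is the problem
$$
\inf_{f_k(x)\le 0\ (k\in\mathbb N)} f_0(x), \tag{P}
$$
where $X$ is a Banach space and $f_k:X\to\mathbb R\cup\{+\infty\}$ $(k=0,1,\dots)$ are proper and convex. We assume that there is a *feasible point*, that is, a point of $\operatorname{dom}f_0$ satisfying all the constraints. Set
$$
f:=\sup_{k\in\mathbb N}f_k,\qquad f_\infty:=\limsup_{k\to\infty}f_k .
$$

The Haar dual of (P), whose multipliers have finite support, can exhibit a gap even under the *Slater condition*, which asks that $f(x_0)<0$ for some $x_0\in\operatorname{dom}f_0$. Hantoute, Kruger and López [11] therefore considered duals with infinitely many multipliers:
$$
\sup_{\lambda\in\ell^1_+,\ \lambda_\infty\ge0}\ \inf_X\Big(f_0+\overline{\sum_{k\in\mathbb N}}\lambda_kf_k+\lambda_\infty f_\infty\Big), \tag{D}
$$
$$
\sup_{\lambda\in\ell^\infty_+}\ \inf_X\Big(f_0+\sum_{k\le m}\lambda_kf_k+\sum_{k>m}\lambda_kf_k^+\Big), \tag{D$_m$}
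$$
$$
\sup_{\lambda\in\mathbb R_+^{\mathbb N}}\ \inf_X\Big(f_0+\sum_{k\in\mathbb N}\lambda_kf_k^+\Big). \tag{D$_+$}
$$
Here $\overline\sum$ is the upper limit of the partial sums. By [11, Theorem 3.1], the Slater condition yields strong duality for (D) and (D$_m$), hence also for (D$_+$).

An infinite sum affects a dual problem in two ways. It puts a price on infinitely many constraints at once, and it removes from the minimization the points where it diverges. To separate these effects, let $\Omega_\infty\supset\Omega_1\supset\Omega_0$ be the convex sets of those $x\in\bigcap_{k\ge0}\operatorname{dom}f_k$ for which the sequence $(f_k^+(x))_{k\in\mathbb N}$ is, respectively, bounded, summable and finitely supported. Consider the duals with *finite* sums
$$
\sup_{\mu\in\mathbb R_+^{(\mathbb N)},\ \mu_\infty\ge0}\ \inf_{\Omega_\infty}\Big(f_0+\sum_k\mu_kf_k+\mu_\infty f_\infty\Big), \tag{H$_\infty$}
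$$
$$
\sup_{\mu\in\mathbb R_+^{(\mathbb N)}}\ \inf_{\Omega_i}\Big(f_0+\sum_k\mu_kf_k\Big)\qquad(i=0,1). \tag{H$_i$}
$$

**Example 1.1.** In the problem of Karney [12] that motivates [11], $X=\mathbb R^2$ and
$$
f_0=u_2,\quad f_1=-u_2-1,\quad f_2=u_1,\quad f_k=u_1/k-u_2\quad(k\ge3).
$$
The primal value is $0$ and the Haar value is $-1$. Here
$$\Omega_1=\Omega_0=\{u_2>0\}\cup\{u_2=0,\ u_1\le0\}.$$
The infimum of $f_0$ on this set is already $0$. Thus the domain of convergence closes the gap with no multiplier at all.

How general is this phenomenon? We give the following answers.

* If $\dim X=n$, it always occurs. The duals (D), (D$_m$), (D$_+$) reduce to (H$_\infty$), (H$_1$), (H$_0$), with at most $n$ nonzero multipliers (Theorem 3.1).
* In any Banach space, (D) and (H$_\infty$) have the same value for problems with bounded level sets and finite lower semicontinuous constraints, provided that $f_\infty$ is lower semicontinuous (Theorem 3.2). This proviso cannot be omitted in any nonreflexive space.
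* The topological property of $\mathbb N\cup\{\infty\}$ responsible for this is that it is scattered (Theorem 3.3).

In infinite dimensions, the closest earlier work is that of Correa, Hantoute and López [6]. They adjoin $f_\infty$ to the biconjugate relaxation of (P) and prove exactness when $f$ is continuous somewhere. This forces $\operatorname{dom}f$ to have interior points, and so excludes, for instance, $\operatorname{dom}f=\ell^1_+$ in $\ell^1$. Our results cover such domains. They also show that the additional domain constraint in [6] is redundant.

In finite dimensions, the part of Theorem 3.1 concerning (D) is close to the Helly-type reduction theorems for compact index sets of Levin [13] and Borwein [3]. What is added is the treatment of the other two duals and the transfer of strong duality without a constraint qualification. Finite-support duals of linear problems are compared with algebraic Lagrangian duals in [2].

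Our proofs select points that violate disjoint blocks of constraints. This is the classical gliding hump device, and a similar selection appears in Clarkson's algorithm [4]. Plain averaging of such points requires uniform bounds, which are unavailable here. Identity (2.2) below replaces these bounds.

**Notation and preliminaries.** We write $v(\cdot)$ for the optimal value of a problem, $i_K$ for the indicator function of $K$, $\overline B_r(x)$ for closed balls and $\mathbb B^*$ for the open unit ball of $X^*$. "Lower semicontinuous" is shortened to lsc, and continuity at a point includes finiteness there. *Strong duality* means that the dual value equals $v(\mathrm P)$ and is attained.

As in [11], $0\cdot(+\infty)=+\infty$, and a sum with a term $+\infty$ equals $+\infty$. Hence the Lagrangian of (D) equals $+\infty$ outside $\Omega_\infty$. On $\Omega_\infty$, its series converges in $[-\infty,+\infty)$. As in [6], we assume that $f_\infty$ does not take the value $-\infty$. Since $f_\infty\le0$ on $\Omega_1$,
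$$
v(\mathrm H_\infty)\le v(\mathrm H_1)\le v(\mathrm H_0)\le v(\mathrm P). \tag{1.1}
$$

We use the *theorem of the alternative* [8]: if the maximum of finitely many real-valued convex functions is nonnegative on a convex set, then so is some convex combination of them.

**Lemma 1.1.** *Let $S\subset\mathbb N\cup\{\infty\}$ be finite, and let $f_0$ and $f_k$ $(k\in S)$ be finite on a convex set $K$ containing a feasible point. Let $\alpha\in\mathbb R$ and $\varepsilon>0$. If the system $f_0<\alpha$, $f_k<\varepsilon$ $(k\in S)$ has no solution in $K$, then $f_0+\sum_{k\in S}\mu_kf_k\ge\alpha$ on $K$ for some $\mu_k\ge0$.*

*Proof.* Some convex combination $\theta_0(f_0-\alpha)+\sum_{k\in S}\theta_k(f_k-\varepsilon)$ is nonnegative on $K$. Evaluation at the feasible point gives $\theta_0>0$. Take $\mu_k:=\theta_k/\theta_0$. ∎

Section 2 contains the truncation principles for sums and suprema. They are applied to duality in Section 3, and to biconjugates and optimality conditions in Section 4. Section 5 concludes.

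## 2 Infinite sums and suprema

We say that $f$ *absorbs* a set $B$ *from* a point $p$ if it is bounded above on $(1-t)p+tB$ for some $t\in(0,1)$. Equivalently, there are $a>0$ and $c\in\mathbb R$ such that
$$
f\Big(\frac{ap+x}{a+1}\Big)\le c\qquad(x\in B). \tag{2.1}
$$
If $f$ is continuous at $p$, it absorbs every bounded set from $p$. The Baire category theorem provides absorption in the absence of continuity.

**Lemma 2.1.** *Let $K\subset\operatorname{dom}f_\infty$ be nonempty, closed, bounded and convex, and let $f_k$ $(k\in\mathbb N)$ be lsc on $K$.*

(i) *If all $f_k$ are finite on $K$, then $f$ absorbs $K$ from a point of $K$.*

(ii) *If each $f_k$ is continuous at some point of $\operatorname{dom}f$, possibly depending on $k$, then $f$ absorbs $K$ from a point of $X$.*

*Proof.* (i) The closed sets $\{x\in K: f(x)\le j\}$, $j\in\mathbb N$, cover $K$. One of them contains a relative neighbourhood of some $p\in K$. Since $K$ is bounded and convex, this neighbourhood contains $(1-t)p+tK$ for small $t>0$.

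(ii) Apply the same argument to the sets $\{x\in K:\sup_{k>j}f_k(x)\le j\}$. It gives $j$, $q\in K$ and $t\in(0,1)$ such that $\sup_{k>j}f_k\le j$ on $K':=(1-t)q+tK$.

Choose continuity points of $f_1,\dots,f_j$ in $\operatorname{dom}f$, and let $\bar p$ be their average. Then $\bar p\in\operatorname{dom}f$, and $f_1,\dots,f_j$ are all continuous at $\bar p$. For small $\sigma\in(0,1)$, they are bounded above on $(1-\sigma)\bar p+\sigma K'$. The remaining functions do not exceed $\max\{f(\bar p),j\}$ there. This set has the form $(1-\sigma t)p+\sigma tK$. ∎

**Example 2.1.** In $X=\ell^1$, let
$$C_k:=\{x\in\ell^1_+: x_k\le x_1+\dots+x_{k-1}\},\qquad f_k:=k\,d(\cdot,C_k)-1 .$$
Each point of $\ell^1_+$ lies in all but finitely many $C_k$. Hence $f_\infty=i_{\ell^1_+}-1$ is lsc, and Lemma 2.1 applies. However, $f$ is nowhere continuous. It is also unbounded on the unit vectors, since $f(e_k)\ge k-1$.

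Given $a$ and $p$ as in (2.1) and points $x_1,x_2,\ldots\in B$, put
$$
z_N:=\frac{ap+x_1+\dots+x_N}{a+N}\qquad(N=0,1,\dots).
$$
For *every* $j\in\{1,\dots,N\}$,
$$
(a+N)z_N=(a+1)\,\frac{ap+x_j}{a+1}+\sum_{i\le N,\ i\ne j}x_i . \tag{2.2}
$$
So the same copy of $p$ can be used to control any one of the $x_j$, although its weight in $z_N$ tends to zero.

**Theorem 2.1.** *Let $K\subset X$ be nonempty, closed, bounded and convex, and let $g:K\to\mathbb R$ be convex. Let $f_k:K\to\mathbb R$ $(k\in\mathbb N)$ be convex and lsc, with $\sup_kf_k(x)<+\infty$ for every $x\in K$. Then, for every $\lambda\in\ell^1_+$,*
$$
\lim_{m\to\infty}\ \inf_K\Big(g+\sum_{k=1}^m\lambda_kf_k\Big)=\inf_K\Big(g+\sum_{k=1}^\infty\lambda_kf_k\Big).
$$

*Proof.* Denote the functions in parentheses by $s_m$ and $s$. Since $s_m\to s$ pointwise, $\limsup_m\inf_Ks_m\le\inf_Ks$. We may therefore assume that $\inf_Ks>-\infty$, so that $s$ is real-valued. Fix a real $\alpha>\liminf_m\inf_Ks_m$. By Lemma 2.1(i), inequality (2.1) holds with $B=K$ and some $p\in K$.

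We construct $x_1,x_2,\ldots\in K$ such that
$$
(a+N)s(z_N)\le(a+N-1)s(z_{N-1})+\alpha\qquad(N\in\mathbb N). \tag{2.3}
$$
Suppose that $x_1,\dots,x_{N-1}$ have been chosen. Whatever $x_N\in K$ is, (2.2) with $j=N$ gives
$$
f(z_N)\le c_N:=\max\{0,c,f(x_1),\dots,f(x_{N-1})\}.
$$
Using this bound for the tail of the series, and convexity for $s_m$, we obtain for every $m$
$$
(a+N)s(z_N)\le(a+N-1)s_m(z_{N-1})+s_m(x_N)+(a+N)c_N\sum_{k>m}\lambda_k .
$$
The first and third terms on the right do not depend on $x_N$. Their sum tends to $(a+N-1)s(z_{N-1})$ as $m\to\infty$. By the choice of $\alpha$, we can select $m$ and then $x_N$ so that (2.3) holds.

Summing (2.3) gives $s(z_N)\le(a\,s(p)+N\alpha)/(a+N)$. Since $z_N\in K$, it follows that $\inf_Ks\le\alpha$. ∎

**Remark 2.1.** The conclusion holds for every ordering of the terms, so the sum is inf-stable in the sense of [10]. A related tail estimate is used in [6, Lemma 5], at points of $X^{**}$ where $f^{**}$ is finite. Theorem 2.1 needs no control of $f$ along minimizing sequences. Finiteness of $f$ cannot be weakened to convergence of the series: take the unit simplex of $\ell^1$, $g=0$ and $\lambda_kf_k(x)=x_k$.

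The counterpart for suprema allows infinite values.

**Proposition 2.1.** *Let $f$ absorb $B$ from $p$, and let $\alpha\in\mathbb R$. Suppose that, for every $m$, the system $f_k<\alpha$ $(k=1,\dots,m,\infty)$ has a solution in $B$. Then*
$$\inf\{f(z): z\in\operatorname{co}(B\cup\{p\})\}\le\alpha .$$

*Proof.* Put $m_1:=1$. Given $m_j$, let $x_j\in B$ solve the system with $m=m_j$. Since $f_\infty(x_j)<\alpha$, there is $m_{j+1}>m_j$ such that $f_k(x_j)<\alpha$ for all $k\notin(m_j,m_{j+1}]$.

These intervals are disjoint. For each $k$, the inequality $f_k(x_j)<\alpha$ therefore fails for at most one $j$. By (2.1) and (2.2),
$$
f_k(z_N)\le\frac{(a+1)c+(N-1)\alpha}{a+N}\qquad(k,N\in\mathbb N).
$$
The right-hand side does not depend on $k$ and tends to $\alpha$. ∎

In finite dimensions, Radon's theorem takes the place of averaging.

**Proposition 2.2.** *Let $\dim X=n$, let $K\subset X$ be convex, and let $g_k:K\to\mathbb R_+$ $(k\in\mathbb N)$ be convex. For any $x_1,\dots,x_{n+2}\in K$ and pairwise disjoint sets $I_1,\dots,I_{n+2}\subset\mathbb N$, there is $z\in\operatorname{co}\{x_1,\dots,x_{n+2}\}$ such that*
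$$
\sum_{k}g_k(z)\le\sum_{j=1}^{n+2}\ \sum_{k\notin I_j}g_k(x_j).
$$

*Proof.* By Radon's theorem, the points can be split into two groups whose convex hulls share a point $z$. For each $k$, at least one group consists only of points $x_j$ with $k\notin I_j$. Hence $g_k(z)\le\sum_{j:\,k\notin I_j}g_k(x_j)$. Sum over $k$. ∎

## 3 Duality with finitely many multipliers

The first theorem requires neither the Slater condition nor lower semicontinuity.

**Theorem 3.1.** *Let $\dim X=n$. Then, for every $m=0,1,\dots$,*
$$
v(\mathrm D)=v(\mathrm H_\infty),\qquad v(\mathrm D_m)=v(\mathrm H_1),\qquad v(\mathrm D_+)=v(\mathrm H_0).
$$
*In each of these pairs, strong duality holds for one problem if and only if it holds for the other. Both assertions remain true if at most $n$ of the multipliers $\mu_k$, including $\mu_\infty$, are allowed to be nonzero.*

*Proof.* By the *value* of a multiplier we mean the corresponding infimum. We may assume that $v(\mathrm P)$ is finite.

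*Step 1: from finite to infinite sums.* Let a multiplier $\mu$ of one of the problems (H) have value at least $\beta\in\mathbb R$. We find a multiplier of the paired problem with value at least $\beta$. For (H$_\infty$), the same multiplier works.

For (H$_1$), take $\lambda_k:=\mu_k$ if $k\le m$ and $\lambda_k:=\mu_k+1$ otherwise. The Lagrangian of (D$_m$) is then $+\infty$ outside $\Omega_1$ and at least $f_0+\sum\mu_kf_k$ on $\Omega_1$.

For (H$_0$), consider the convex sets
$$
Q:=\Big\{x\in\bigcap_{k\ge0}\operatorname{dom}f_k:\ f_0(x)+\sum\mu_kf_k(x)<\beta\Big\},\qquad
Q_\lambda:=\Big\{x\in Q:\ \sum\lambda_kf_k^+(x)<+\infty\Big\}.
$$
Every point of $Q$ violates infinitely many constraints. If $Q_\lambda\ne\emptyset$, take a dense sequence $(x_i)$ in $Q_\lambda$ in which each term recurs infinitely often. Choose distinct indices $k_i$ with $f_{k_i}(x_i)>0$, and then $\lambda'\ge\lambda$ with $\lambda'_{k_i}f_{k_i}(x_i)\ge1$ for all $i$.

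The convex set $Q_{\lambda'}\subset Q_\lambda$ contains no $x_i$, so it is empty or has smaller dimension. Starting from $\mu$, we reach in at most $n+1$ steps some $\lambda\ge\mu$ with $Q_\lambda=\emptyset$. Its value in (D$_+$) is at least $\beta$.

*Step 2: truncation.* Let a multiplier of (D), (D$_m$) or (D$_+$) have value at least $\alpha\in\mathbb R$. Let $K$ be $\Omega_\infty$, $\Omega_1$ or $\Omega_0$, respectively. List the functions $\lambda_kf_k^+$, together with $\lambda_\infty f_\infty^+$ in the case of (D), as $g_1,g_2,\dots$. They vanish at feasible points, their series converges on $K$, and $f_0+\sum_kg_k\ge\alpha$ on $K$.

Suppose that either $\beta<\alpha$ or $\beta=\alpha=v(\mathrm P)$. We claim that there are $r\in\mathbb N$ and $M>0$ with
$$
f_0+M\sum_{k\le r}g_k\ge\beta\quad\text{on }K. \tag{3.1}
$$
Assume the contrary and fix $M>0$. Starting with $r_1:=1$, choose successively, for $j=1,\dots,n+2$, a point $x_j\in K$ violating (3.1) with $r=r_j$, and then $r_{j+1}>r_j$ so large that
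$$
\sum_{k\notin(r_j,r_{j+1}]}g_k(x_j)<\frac{\eta_j}{M},\qquad\text{where }\eta_j:=\beta-f_0(x_j)>0 .
$$
Let $y$ be feasible, $b:=f_0(y)-\beta\ge0$ and $\tau_j\in(0,1]$. Apply Proposition 2.2 to the points $y+\tau_j(x_j-y)$. Evaluating $f_0+\sum_kg_k$ at the resulting point, we get
$$
\alpha-\beta\le\max_j\big((1-\tau_j)b-\tau_j\eta_j\big)+\frac1M\sum_j\tau_j\eta_j . \tag{3.2}
$$

If $\beta<\alpha$, fix $y$ independently of $M$. Then $b>0$, and the choice $\tau_j:=b/(b+\eta_j)$ in (3.2) gives $\alpha-\beta\le(n+2)b/M$. This fails for large $M$.

If $\beta=\alpha=v(\mathrm P)$, take $M:=4(n+2)$, $\eta:=\min_j\eta_j$ and $\tau_j:=\eta/\eta_j$, and choose $y$ with $b\le\eta/2$. Then (3.2) gives $0\le-\eta/4$. This proves the claim.

*Step 3: reduction to $n$ multipliers.* The left-hand side of (3.1) is the maximum of finitely many functions $f_0+M\sum_{k\in S'}\lambda_kf_k$. The theorem of the alternative gives a finite set $S$ and numbers $\mu_k>0$ with $f_0+\sum_{k\in S}\mu_kf_k\ge\beta$ on $K$. The index $\infty$ can occur only in the case of (D).

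The functions $f_k+i_K$ $(k\in S\cup\{0\})$ have the same domain. So the conjugate of their weighted sum is the exact infimal convolution of the conjugates of its terms [15, Theorem 16.4]. Consequently, there are affine functions $h_k$ on $X$, with $h_k\le f_k$ on $K$, such that $h_0+\sum_{k\in S}\mu_kh_k$ is a constant not smaller than $\beta$.

Now maximize the constant $h_0+\sum_{k\in S}\nu_kh_k$ over all $\nu\ge0$ satisfying the $n$ equations $\nabla h_0+\sum_{k\in S}\nu_k\nabla h_k=0$. This linear program is consistent, and its value is at most $f_0(y)$ for any feasible $y$. A basic optimal solution $\nu$ has at most $n$ nonzero components and satisfies $f_0+\sum\nu_kf_k\ge\beta$ on $K$.

Together with Step 1, the case $\beta<\alpha$ gives the equalities of values. The case $\beta=\alpha=v(\mathrm P)$ gives the assertion about strong duality. ∎

**Example 3.1.** In Example 1.1, multiply $f_k$ by $k^{-s}$ for $k\ge3$, where $s>0$. The primal and Haar values are unchanged, but now $f_\infty\equiv0$. Theorem 3.1 gives $v(\mathrm D)=-1$ and $v(\mathrm D_+)=0$. For $s\le1$ we have $\Omega_1=\{u_2\ge0\}$, so $v(\mathrm D_m)=0$. For $s>1$ we have $\Omega_1=\mathbb R^2$, so $v(\mathrm D_m)=-1$. Thus (D$_m$) improves on the Haar dual here precisely when the series $\sum f_k^+$ diverges somewhere.

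**Example 3.2.** Theorem 3.1 fails in every infinite-dimensional space. Take a biorthogonal system $(x_k,a_k)$ in $X\times X^*$ with $\|a_k\|\to0$. Put $f_k:=a_k-1$ and $f_0:=-\sum_k2^{-k}a_k$. Then $f_\infty\equiv-1$ and $\Omega_0=X$. The multiplier $\lambda_k=2^{-k}$, $\lambda_\infty=0$ has value $-1$ in (D). Every Lagrangian with finite support is a nonconstant affine function, so all three problems (H) have value $-\infty$.

Some boundedness is therefore needed in infinite dimensions. Weak compactness is not.

**Theorem 3.2.** *Let $f_0$, $f_k$ $(k\in\mathbb N)$ and $f_\infty$ be lsc, and let every $f_k$ $(k\in\mathbb N)$ be finite on $\operatorname{dom}f_0$. Suppose that the sets*
$$K_\alpha:=\{x\in X: f_0(x)\le\alpha,\ f_\infty(x)\le1\}\qquad(\alpha\in\mathbb R)$$
*are bounded. Then $v(\mathrm D)=v(\mathrm H_\infty)$. If the Slater condition also holds, then*
$$v(\mathrm H_\infty)=v(\mathrm H_1)=v(\mathrm H_0)=v(\mathrm P).$$

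*Proof.* Clearly $v(\mathrm H_\infty)\le v(\mathrm D)$. Fix a real $\alpha>v(\mathrm H_\infty)$ and $\varepsilon\in(0,1)$. By Lemma 1.1, for every $m$ the system
$$f_0<\alpha,\qquad f_k<\varepsilon\quad(k=1,\dots,m,\infty)$$
has a solution in $\Omega_\infty$. This solution belongs to the closed bounded convex set $K_\alpha$.

By Lemma 2.1(i), $f$ absorbs $K_\alpha$ from one of its points. Proposition 2.1 gives $\inf_{K_\alpha}f\le\varepsilon$, and hence $\inf_{K_\alpha}f^+=0$. On $K_\alpha$, the Lagrangian of (D) does not exceed $\alpha+(\|\lambda\|_1+\lambda_\infty)f^+$. Thus $v(\mathrm D)\le\alpha$, which proves the first assertion. The second follows from [11, Theorem 3.1] and (1.1). ∎

To examine the assumptions, we use a standard construction. Let $X$ be nonreflexive and let $u^*\in X^*$ have norm one. The set $\{x:\langle u^*,x\rangle=1,\ \|x\|\le2\}$ contains a ball of a hyperplane, so it is not relatively weakly compact. A bounded set that is bounded away from zero and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. Let $(w_j)$ be such a sequence in our set, with coordinate functionals $\xi_j$ on its closed linear span $Z$. Then $u^*=\sum_j\xi_j$ on $Z$, and
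$$
\Delta:=\Big\{x\in Z:\ \xi_j(x)\ge0\ (j\in\mathbb N),\ \sum_j\xi_j(x)\le1\Big\} \tag{3.3}
$$
is closed, bounded and convex.

**Example 3.3.** Put $f_0:=-u^*$ and $f_k:=2^{k+1}\xi_k-1$ on $\Delta$, with the value $+\infty$ elsewhere. The origin is a Slater point, and $v(\mathrm D)=v(\mathrm P)=-1/2$. The point $w_j\in\Omega_0$ violates only the $j$th constraint, and $f_0(w_j)=f_\infty(w_j)=-1$. Hence all three problems (H) have value $-1$. Every assumption of Theorem 3.2 holds except the lower semicontinuity of $f_\infty$.

If instead $f_k:=\xi_k$ on $\Delta$, then $f_\infty=i_\Delta$ is lsc, but $v(\mathrm H_1)=-1<0=v(\mathrm D_m)$. So the first assertion of Theorem 3.2 does not extend to the pair (D$_m$), (H$_1$).

Adjoining $f_\infty$ makes $k\mapsto f_k(x)$ upper semicontinuous on the one-point compactification of $\mathbb N$. We now determine which compact index sets behave in the same way. A compact space is *scattered* if each of its nonempty closed subsets has an isolated point. Every Radon probability measure on such a space is concentrated on a countable set [16]. Every other compact Hausdorff space can be mapped continuously onto $[0,1]$ [14].

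**Theorem 3.3.** *For a Banach space $X$ and a nonempty compact Hausdorff space $T$ with $0\notin T$, the following are equivalent.*

(i) *Whenever $K\subset X$ is closed, bounded and convex, the functions $f_t:K\to\mathbb R$ $(t\in T\cup\{0\})$ are convex and lsc, the maps $t\mapsto f_t(x)$ are upper semicontinuous on $T$, and $\sup_{t\in T}f_t(x_0)<0$ for some $x_0\in K$, one has*
$$
\inf\{f_0(x): x\in K,\ f_t(x)\le0\ (t\in T)\}=\sup_{\mu\in\mathbb R_+^{(T)}}\ \inf_K\Big(f_0+\sum_t\mu_tf_t\Big).
$$

(ii) *$X$ is reflexive or $T$ is scattered.*

*Proof.* (ii)⇒(i). Let $\alpha$ be a real number smaller than the left-hand side. We show that the right-hand side is at least $\alpha$. This is clear if $K':=\{x\in K:f_0(x)\le\alpha\}$ is empty, so assume it is not.

There is $\gamma>0$ such that $\sup_{t\in T}f_t\ge\gamma$ on $K'$. Otherwise, moving points of $K'$ slightly towards $x_0$ would produce feasible points with objective value at most $\alpha+\delta$, for every $\delta>0$. By the argument of Lemma 1.1, it suffices to find a finite $S\subset T$ with $\max_{t\in S}f_t\ge\gamma/2$ on $K'$.

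If $X$ is reflexive, this is the usual compactness argument: the sets $\{x\in K':f_t(x)\le\gamma/2\}$ are weakly compact and have empty intersection.

Let $T$ be scattered. The real-valued function $(x,\nu)\mapsto\int_Tf_t^+(x)\,d\nu(t)$ is convex in $x\in K'$. In $\nu$, it is affine and upper semicontinuous on the weak$^*$ compact convex set of Radon probability measures. Fan's minimax theorem [7] gives a measure $\nu$ for which the integral is at least $\gamma$ on $K'$.

Write $\nu=\sum_k\lambda_k\delta_{t_k}$. The functions $f_{t_k}^+$ are pointwise bounded, by compactness of $T$ and upper semicontinuity. Theorem 2.1 gives $m$ with $\sum_{k\le m}\lambda_kf_{t_k}^+\ge\gamma/2$ on $K'$. Take $S:=\{t_1,\dots,t_m\}$.

(i)⇒(ii). Suppose that $X$ is nonreflexive and that $\pi:T\to[0,1]$ is a continuous surjection. Let $(\varphi_j)$ be a dense sequence in
$$\Big\{\varphi\in C[0,1]:\ 0\le\varphi\le1,\ \int_0^1\varphi\ge\tfrac12\Big\}.$$
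On the set $K:=\Delta$ from (3.3), define
$$
f_0:=-u^*,\qquad f_t:=\sum_j\varphi_j(\pi(t))\,\xi_j-\tfrac14\quad(t\in T).
$$
These functions are affine and lsc in $x$, the constraints are continuous in $t$, and $f_t(0)=-1/4$.

If $x$ is feasible, then $\sum_j\xi_j(x)\varphi_j\le1/4$ on $[0,1]$. Integration gives $f_0(x)\ge-1/2$. On the other hand, for every finite $S\subset T$, some $\varphi_j$ is at most $1/4$ on $\pi(S)$. Then $w_j$ satisfies the constraints indexed by $S$, and $f_0(w_j)=-1$. So the right-hand side in (i) is at most $-1$. ∎

**Remark 3.1.** The one-point compactification of any infinite discrete set is scattered, so Theorem 3.3 also covers uncountable families. The Stone–Čech compactification, used for suprema in [5], behaves differently. With $T=\beta\mathbb N$, the last construction is a countable program to which the limits of the constraints along *all* ultrafilters have been adjoined. Its Haar dual still has a gap. By Theorem 3.2, the single constraint $f_\infty\le0$ closes that gap, since $f_\infty=\sup_{t\in\beta\mathbb N\setminus\mathbb N}f_t$ is lsc.

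## 4 Biconjugates and optimality conditions

Biconjugates are taken on $X^{**}$. We recall the rule for finite maxima ([9]; see also [6, formula (8)]). If $g_0,\dots,g_m$ are proper convex functions with continuous affine minorants, and $g_1,\dots,g_m$ are continuous at a common point of $\operatorname{dom}g_0$, then
$$
\big(\max_ig_i\big)^{**}=\max_ig_i^{**}. \tag{4.1}
$$

**Theorem 4.1.** *Suppose that one of the following conditions holds:*

(i) *$f$ is continuous at some point;*

(ii) *$f_k$ $(k\in\mathbb N\cup\{\infty\})$ are lsc, and each $f_k$ $(k\in\mathbb N)$ is continuous at some point of $\operatorname{dom}f$.*

*Then*
$$
f^{**}=\sup_{k\in\mathbb N\cup\{\infty\}}f_k^{**}. \tag{4.2}
$$

*Proof.* In both cases, all $f_k$, including $f_\infty$, have continuous affine minorants. Moreover, any finitely many $f_k$ with $k\in\mathbb N$ have a common continuity point in $\operatorname{dom}f$, as in the proof of Lemma 2.1.

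The inequality "$\ge$" is clear. Let the right-hand side of (4.2) have a finite value $\gamma$ at $\zeta\in X^{**}$. We first show that $\inf_Xf\le\gamma$.

Suppose that $\gamma<\alpha<\inf_Xf$. Fix $x_0\in\operatorname{dom}f$ and $R>0$, and put $b:=f(x_0)-\alpha$. The set
$$\{x\in\overline B_R(x_0):f_\infty(x)\le\alpha\}$$
is absorbed by $f$, by continuity in case (i) and by Lemma 2.1(ii) in case (ii). Proposition 2.1 therefore gives $m$ such that
$$h:=\max\{f_1,\dots,f_m,f_\infty\}\ge\alpha\quad\text{on }\overline B_R(x_0).$$
Since $h(x_0)\le\alpha+b$, convexity yields $h\ge\alpha-(b/R)\|\cdot-x_0\|$ on $X$. By the sandwich theorem, $h\ge\alpha+\langle y^*,\cdot-x_0\rangle$ for some $y^*\in X^*$ with $\|y^*\|\le b/R$. Using (4.1), we get
$$
\gamma\ge h^{**}(\zeta)\ge\alpha-(b/R)\|\zeta-x_0\| .
$$
This is false for large $R$. Hence $\inf_Xf\le\gamma$.

The assumptions are preserved when the same $x^*\in X^*$ is subtracted from every $f_k$. Thus $-f^*(x^*)\le\gamma-\langle\zeta,x^*\rangle$ for all $x^*\in X^*$, which means that $f^{**}(\zeta)\le\gamma$. ∎

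**Corollary 4.1.** *In addition to the assumptions of Theorem 4.1, let the Slater condition hold, let $f_0$ be lsc, and let one of $f_0$, $f$ be continuous at a point of the domain of the other. Then*
$$
v(\mathrm P)=\inf\{f_0^{**}(\zeta):\ \zeta\in X^{**},\ f_k^{**}(\zeta)\le0\ (k\in\mathbb N\cup\{\infty\})\}.
$$

*Proof.* The inequality "$\ge$" is clear, so we may assume that $v:=v(\mathrm P)$ is finite. Since $\max\{f_0-v,f\}\ge0$ on $X$, rule (4.1) gives $\max\{f_0^{**}-v,f^{**}\}\ge0$ on $X^{**}$.

If $\zeta$ satisfies the relaxed constraints, then $f^{**}(\zeta)\le0$ by (4.2). If also $f_0^{**}(\zeta)<v$, a short step from $\zeta$ towards a Slater point would make both terms of the maximum negative, which is impossible. ∎

**Remark 4.1.** In [6, Theorems 6 and 9], such statements are proved when $f$ is continuous somewhere, with $\zeta$ additionally restricted to the weak$^*$ closure of $\operatorname{dom}f$. Case (i) shows that this restriction can be deleted. Case (ii) includes Example 2.1, where $f$ is nowhere continuous.

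By the Fenchel–Moreau theorem on $X^*$, formula (4.2) says that $\operatorname{epi}f^*$ is the *norm* closed convex hull of the sets $\operatorname{epi}f_k^*$ $(k\in\mathbb N\cup\{\infty\})$. The classical formula, without $f_\infty$, uses the weak$^*$ closure.

The multiplier rule in [11, Theorem 4.1] assumes that the terms of the Lagrangian form a uniformly lower semicontinuous family. For continuous $f_k$, Theorem 2.1 makes this assumption unnecessary in every Banach space.

**Theorem 4.2.** *Let $f_k$ $(k=0,1,\dots)$ be continuous on $X$, let the Slater condition hold, and let $\bar x$ solve* (P). *Let $(\lambda,\lambda_\infty)$ be a solution of* (D) *such that $\lambda_\infty f_\infty$ is lsc. Then, for every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there are $x\in X$ with $\|x-\bar x\|<\varepsilon$ and $\mu\in[\lambda_\infty,\lambda_\infty+\varepsilon]$ such that*
$$
f_0(x)+\sum_{k=1}^n\lambda_kf_k(x)+\mu f_\infty(x)\le f_0(\bar x),
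$$
$$
0\in\partial f_0(x)+\sum_{k=1}^n\lambda_k\partial f_k(x)+\partial(\mu f_\infty)(x)+\varepsilon\mathbb B^* .
$$
*If $\operatorname{dom}f_\infty$ is closed, one can take $\mu=\lambda_\infty$.*

*Proof.* Put $v:=f_0(\bar x)$, $U:=\overline B_1(\bar x)$, $\delta:=\varepsilon^2/4$ and
$$L_n:=f_0+\sum_{k\le n}\lambda_kf_k+\lambda_\infty f_\infty .$$
Then $L_n(\bar x)\le v$. By [11, Theorem 3.1], the full Lagrangian is at least $v$ on $X$.

If $\operatorname{dom}f_\infty$ is closed, apply Theorem 2.1 on $U\cap\operatorname{dom}f_\infty$ with $g:=f_0+\lambda_\infty f_\infty$. It gives $L_n\ge v-\delta$ on $U$ for large $n$. Set $\mu:=\lambda_\infty$.

Otherwise $\lambda_\infty>0$, because $0\cdot f_\infty=i_{\operatorname{dom}f_\infty}$, and so $f_\infty$ is lsc. Theorem 2.1 gives $L_n\ge v-\delta$ on $K:=\{x\in U:f_\infty(x)\le1\}$ for large $n$. If $x\in U$ and $1<f_\infty(x)<+\infty$, then $\bar x+(x-\bar x)/f_\infty(x)\in K$. Convexity then yields $L_n(x)+\delta f_\infty(x)\ge v$. Thus
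$$\max\{L_n,\ L_n+\delta f_\infty\}\ge v-\delta\quad\text{on }U\cap\operatorname{dom}f_\infty .$$
By the theorem of the alternative, $L_n+\theta\delta f_\infty\ge v-\delta$ on $U$ for some $\theta\in[0,1]$. Set $\mu:=\lambda_\infty+\theta\delta$.

In both cases, the function $\Phi:=f_0+\sum_{k\le n}\lambda_kf_k+\mu f_\infty$ is lsc, satisfies $\Phi\ge v-\delta$ on $U$, and has $\Phi(\bar x)\le v$. Ekeland's variational principle gives a point $x$ with $\|x-\bar x\|\le\varepsilon/2$ and $\Phi(x)\le v$ that minimizes $\Phi+(\varepsilon/2)\|\cdot-x\|$ on $U$. This point is interior to $U$, and all summands except $\mu f_\infty$ are continuous. The Moreau–Rockafellar sum rule completes the proof. ∎

## 5 Conclusions

In $\mathbb R^n$, the infinite sums in the duals of [11] improve on Haar duality only through their domains of convergence and the limit constraint. Once these are retained, $n$ multipliers reproduce both the dual values and strong duality.

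In a general Banach space, adjoining a lower semicontinuous limit function replaces weak compactness in the passage to finite sums on bounded sets. This yields zero duality gap under the Slater condition, exact biconjugate relaxations, and multiplier rules with errors small in norm. Dual attainment with finite support is not asserted in this setting.

Infinite sums remain indispensable for some unbounded problems in every infinite-dimensional space. In every nonreflexive space, they are also needed for some bounded problems whose limit function is not lower semicontinuous.
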